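# Ginibre distributions of zero modes beyond the matrix central limit theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hermitian operators of dimension $N$ with $\nu$ exact zero modes are considered at first order in a bounded, unitarily rotated, complex non-Hermitian perturbation. For fixed $\nu$ the broadened modes are known to follow an elliptic Ginibre ensemble, because their perturbation matrix becomes Gaussian. Here $\nu$ grows, closeness is measured in total variation, and the ellipticity stays away from the Hermitian limit. For $\nu\le N^{1-\delta}$ the eigenvalues are shown to be Ginibre if and only if a polynomial similarity transformation makes the matrix Gaussian. For every $\delta>0$ a perturbation is constructed whose matrix ceases to be Gaussian at $\nu\sim\sqrt N$, while its eigenvalues stay Ginibre up to $N^{1-\delta}$. In contrast, for the deformed Haar measure of Kieburg, Mielke, Rud and Splittorff, with a deformation proportional to $N$, the eigenvalue law fails throughout $\sqrt N\lesssim\nu=o(N)$ for every bounded Hermitian choice of their matrix $S$.

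## I. INTRODUCTION

A perturbation spreads the topological zero modes of a Dirac operator or a Hamiltonian around the origin. They then follow a Gaussian random matrix ensemble whose size is the number $\nu$ of modes. This was found for the Wilson–Dirac operator [1] and traced to a matrix-valued central limit theorem in [2]. Kieburg, Mielke, Rud and Splittorff [3] extended the argument to non-Hermitian perturbations and obtained the elliptic Ginibre ensemble.

These works keep $\nu$ fixed as the dimension $N$ grows, although the number of zero modes often grows with the volume. We therefore ask: *How many zero modes can follow the elliptic Ginibre law, and does the law end where the central limit theorem ends?*

Several results are known for the entries of growing blocks. Meckes and Meckes [4] compare corners of rotated Hermitian matrices with the Gaussian unitary ensemble (GUE) in Wasserstein distance, for $\nu=o(N^{1/4})$ in the best case. The total variation threshold is $N^{1/2}$ for blocks of Haar orthogonal matrices [5] and $N^{1/3}$ for Wishart matrices [6]. Chételat and Wells [7] found successive corrections to the Wishart density at $N^{1-2/k}$. None of these works treats general non-normal matrices or their complex eigenvalues.

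Our model is

$$K=A+\alpha\,UTU^\dagger ,\tag{I.1}$$

where $A$ is Hermitian with $\nu$ zero modes, $T$ is complex and $U$ is Haar distributed on ${\rm U}(N)$. Let $U_2$ consist of the $\nu$ rows of $U$ belonging to the zero modes. As $\alpha\to0$, the small eigenvalues of $K$ divided by $\alpha$ tend to the eigenvalues of

$$T_3=U_2TU_2^\dagger .\tag{I.2}$$

All our results concern this first-order matrix. Both perturbations of [3], in the class without further symmetries, have the form (I.1) with a random $T$.

We find that $T_3$ and its spectrum have separate thresholds, and we determine which pairs of thresholds occur. The spectral exponent can be arbitrarily close to $1$ while the matrix exponent is $1/2$. We also prove that the correlated model of [3], with Hermitian $S$ and a deformation proportional to $N$, cannot be improved past $\sqrt N$.

The proofs adapt three existing ideas. These are the comparison of classical and free conditional expectations and scores, developed by Jekel for convex matrix models [8], non-commutative changes of variables [9], and Ward identities for planar Coulomb gases [10].

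Section II states the results. Section III expands the density of $T_3$, and Section IV derives the criterion for its eigenvalues. Section V applies this to two realizations. Section VI discusses the scope, and Section VII concludes.

## II. RESULTS – TWO REALIZATIONS

An elliptic Ginibre matrix is $\omega_0+\omega_1G_1+\omega_2G_2$, where $G_1,G_2$ are independent $\nu\times\nu$ GUE matrices, $\omega_j\in\mathbb C$, and $\omega_1,\omega_2$ are linearly independent over $\mathbb R$. Let $d_{\rm mat}$ be the total variation distance from $T_3$ to such a matrix, and $d_{\rm spec}$ the distance between their unordered eigenvalues. In both we take the infimum over the $\omega_j$. Our lower bounds thus survive any refitting of the centre, width, orientation and ellipticity.

Throughout, ${\rm tr}$ is the normalized trace, $\nu=o(N)$, and $\epsilon=\sqrt{\nu/N}$.

### A. A fixed non-normal perturbation

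Let $T$ be deterministic. We assume, with constants independent of $N$,

$$\|T\|_{\rm op}\le C,\qquad {\rm tr}\,T=0,\qquad {\rm tr}\,TT^\dagger=1,\qquad {\rm tr}\,T^2=\tau\in[0,\tau_0],\quad \tau_0<1.\tag{II.1}$$

Write $T=c_1H_1+ic_2H_2$ with $c_{1,2}=\sqrt{(1\pm\tau)/2}$ and Hermitian $H_a$. Then ${\rm tr}\,H_a=0$ and ${\rm tr}\,H_aH_b=\delta_{ab}$.

An *array* is a family $t=(t_w)$ indexed by non-empty words of bounded length in the letters $1,2$. It is invariant under rotations of $w$, and $t_{\bar w}=\overline{t_w}$, where $\bar w$ is the reversed word. The length of $w$ is the *order* of the entry, and $|t|=\max|t_w|$. An array is *symmetric* if it is invariant under all permutations of the letters of $w$. This is automatic in orders up to three.

The free cumulants [11] of order $k$ of $(H_1,H_2)$ form an array $\kappa^{(k)}$. Section IV A gives a finite recursion which turns $\kappa^{(3)},\dots,\kappa^{(j+2)}$ into a symmetric array $t_j$. Let $t_j^{\ge3}$ be its part of order at least three. For a fixed $L\ge2$ put

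$$\Theta_{\rm mat}=\sum_{j=1}^{L-1}\epsilon^j\kappa^{(j+2)},\qquad \Theta_{\rm spec}=\sum_{j=1}^{L-1}\epsilon^jt_j^{\ge3}.\tag{II.2}$$

**Result 1.** *Assume (II.1). Let $(d,\Theta)$ be $(d_{\rm mat},\Theta_{\rm mat})$ or $(d_{\rm spec},\Theta_{\rm spec})$. Suppose that $\epsilon^L=o(|\Theta|+1/\nu)$, which is automatic if $\nu\le N^{1-\delta}$ and $L\ge2/\delta$. Then*

$$d\to0\iff\nu|\Theta|\to0,\qquad\qquad \nu|\Theta|\to\infty\implies d\to1.\tag{II.3}$$

*In the spectral case, $d_{\rm spec}\to0$ if and only if there are Hermitian polynomials $F$ in $T_3,T_3^\dagger$, of degree less than $L$, such that $e^FT_3e^{-F}$ is within total variation distance $o(1)$ of an elliptic Ginibre matrix.*

Call $T$ *regular* if each mixed moment of $T,T^\dagger$ converges with error $O(1/N)$. We say that $d$ has *threshold index* $k$ if $d\to0$ exactly when $\nu=o(N^{1-2/k})$, and $d\to1$ when $N^{1-2/k}\ll\nu=o(N)$. Index $\infty$ means that $d\to0$ whenever $\nu\le N^{1-\delta}$ for some fixed $\delta>0$.

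**Result 2.** *For regular $T$ satisfying (II.1), $d_{\rm mat}$ and $d_{\rm spec}$ have threshold indices $k$ and $k'$ with $3\le k\le k'\le\infty$. If $k=3$ or $k=5$, then $k'=k$. Every pair of integers allowed by these restrictions occurs, already with $\tau=0$.*

Taking $k=4$ and $k'$ large gives the separation announced in the abstract. A simple example is

$$T=2E_{12}\otimes 1_{N/4},\tag{II.4}$$

where $E_{12}$ is a $4\times4$ matrix unit. It has $k=4$ and $k'\ge6$. For $N^{1/2}\ll\nu\ll N^{2/3}$ it therefore gives $d_{\rm mat}\to1$ and $d_{\rm spec}\to0$.

### B. The deformed Haar measure

The correlated perturbation of [3] is $\alpha USV^\dagger$, with the Haar measures weighted by $e^{z\,{\rm Re\,Tr}\,UV^\dagger}$. Its zero-mode block is $U_2SV_2^\dagger$. We take $z=gN$, which gives an ellipticity strictly between $0$ and $1$.

**Result 3.** *Fix $g>0$. Let $S$ be Hermitian with ${\rm tr}\,S=0$, ${\rm tr}\,S^2=1$ and bounded norm, and let $\nu=o(N)$. Each of $d_{\rm mat}$ and $d_{\rm spec}$ tends to $0$ if and only if*

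$$|{\rm tr}\,S^3|\,\frac{\nu^{3/2}}{N^{1/2}}+\frac{\nu^2}{N}\tag{II.5}$$

*tends to $0$. Both tend to $1$ if (II.5) tends to infinity.*

No choice of $S$ removes the second term.

## III. EXPANSION OF THE DISTRIBUTION OF $T_3$

We may assume $\nu\ge N^{1/4}$. Indeed, $d_{\rm spec}\le d_{\rm mat}$, the distance $d_{\rm mat}$ is non-decreasing in $\nu$, and our criteria give $d_{\rm mat}\to0$ at $\nu=\lceil N^{1/4}\rceil$.

Put $\Psi=U_2^\dagger$. For a product $B$ of the $H_a$, with its normalized trace subtracted, define

$$y(B)=\epsilon^{-1}\Psi^\dagger B\Psi,\qquad x_a=y(H_a),\qquad \zeta=c_1x_1+ic_2x_2=T_3/\epsilon.\tag{III.1}$$

Polynomials in the letters $y(B)$ are non-commutative, with degree and coefficients bounded in $N$. Error terms for random matrices are measured in $\|F\|_2=(\mathbb E\,{\rm tr}\,F^\dagger F)^{1/2}$.

Give pairs of Hermitian matrices the inner product $\nu\sum_a{\rm Tr}\,x_ax'_a$. The standard Gaussian measure $\gamma$ is then the law of two GUE matrices. For a law $\mu$ we call $s=\nabla\log(d\mu/d\gamma)$ its *score*. Pinsker's inequality and the Gaussian logarithmic Sobolev inequality give

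$$2\,d_{\rm TV}(\mu,\gamma)^2\le{\rm KL}(\mu\|\gamma)\le\tfrac12\nu^2\|s\|_2^2.\tag{III.2}$$

We therefore need the score with precision $o(1/\nu)$.

### A. Moments

Concentration on the sphere and a net of size $e^{O(\nu)}$ give $\|y(B)\|_{\rm op}\le C$ outside an event of probability $O(e^{-c\nu})$. Only finitely many letters, determined by $L$, will occur. We multiply the Haar measure by $\chi^2$, where $\chi$ is a Lipschitz cutoff of their norms, and renormalize.

This changes the law by $O(e^{-c\nu})$ and makes all letters bounded. In an integration by parts, the terms containing $\chi^{-1}\nabla\chi$ are $O(N^Ce^{-c\nu})$ in $L^2$. We absorb them in the errors.

For every polynomial $F$,

$$\mathbb E\,{\rm tr}\,F=\phi(F)+O(\nu^{-2}),\qquad {\rm Var}\,{\rm tr}\,F=O(\nu^{-2}),\tag{III.3}$$

where $\phi$ is a tracial functional under which $(x_1,x_2)$ has free cumulants $\epsilon^{k-2}\kappa^{(k)}$.

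To see this, expand $\mathbb E\,{\rm tr}\,y(B_1)\cdots y(B_n)$ by the Weingarten formula [11, Lecture 23]. Let $\#\pi$ count the cycles of a permutation, let $|\pi|=n-\#\pi$, and let $\varpi$ be the long cycle. The term of a pair $(\pi,\rho)$ is a product of normalized traces times

$$\big({\rm Moeb}(\pi^{-1}\rho)+O(N^{-2})\big)\ \epsilon^{\,n-2\#\pi+2|\pi^{-1}\rho|}\ \nu^{\,|\varpi|-|\pi|-|\pi^{-1}\rho|-|\rho^{-1}\varpi|}.$$

Only $\pi$ without fixed points contribute, so the power of $\epsilon$ is non-negative. The power of $\nu$ is even and non-positive. The terms in which it vanishes define $\phi$. This is the compression by a free projection of trace $\epsilon^2$, whose cumulants are given by [11, Theorem 14.10].

The gradient of ${\rm tr}\,F$ with respect to $\Psi$ is $O(\nu^{-1/2}\epsilon^{-1})$. The Poincaré inequality on ${\rm U}(N)$ has constant $O(1/N)$, and this gives the variance bound.

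### B. The score is almost a polynomial

For an $N\times\nu$ matrix function $Z(\Psi)$ define $({\rm Div}Z)_{jl}=\sum_i\partial Z_{il}/\partial\Psi_{ij}$, with $\Psi^\dagger$ held fixed. A term $X\,\delta\Psi\,X'$ in $\delta Z$ contributes ${\rm Tr}(X)X'$.

If $\Psi^\dagger Z=0$ identically, the vector fields $\sum_iZ_{il}\,\partial/\partial\Psi_{ij}$ annihilate $\Psi^\dagger\Psi$. Integrating by parts against $\delta(\Psi^\dagger\Psi-1)\,d\Psi$ gives, for scalar test functions $h(x)$,

$$\mathbb E\Big[h\,\frac{{\rm Div}Z}{N\epsilon}\Big]=-\sum_{a=1}^2\mathbb E\big[\nabla_ah\ \Psi^\dagger H_aZ\big].\tag{III.4}$$

Set

$$M=(\Psi,H_1\Psi,H_2\Psi),\qquad J=(M^\dagger M)^{-1},\qquad \Pi=1-MJM^\dagger,$$

with blocks numbered $0,1,2$. Put $\theta(B)=\nu^{-1}{\rm Tr}(JM^\dagger BM)$, so that ${\rm Tr}\,\Pi B={\rm Tr}\,B-\nu\theta(B)$ and ${\rm Tr}\,\Pi=N(1-3\epsilon^2)$.

The blocks of $M^\dagger M-1$ are $\epsilon$ times letters, so $J$ has a convergent Neumann series. With $\Psi^\dagger$ fixed,

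$$\delta(MJ)=\Pi\,\delta M\,J,\qquad \delta\Pi=-\Pi\,\delta M\,JM^\dagger .$$

First take $Z=\Pi B\Psi F$, where $F$ is a monomial. The right side of (III.4) vanishes, so ${\rm Div}Z$ has zero conditional mean given $x$. Let $C_a=(JM^\dagger B\Psi)_a$. From $\Psi^\dagger\Pi=0$ we get $C_0=\epsilon\big(y(B)-\sum_ax_aC_a\big)$, where sums over $a$ run over $1,2$. Hence

$$\begin{aligned}\frac{{\rm Div}Z}{N\epsilon}={}&-(1-3\epsilon^2)\Big(y(B)-\sum_ax_aC_a\Big)F+\sum_{F=F'y(B')F''}{\rm tr}\big(\Psi^\dagger B'\Pi B\Psi F'\big)F''\\&+\epsilon\Big(\sum_a\theta(H_a)C_a-\theta(B)\Big)F.\end{aligned}\tag{III.5}$$

Truncate the series at order $\epsilon^L$ and replace each trace by its value under $\phi$. By (III.3), the cost is $O(\epsilon^L+1/\nu)$.

At order $\epsilon^0$, $C_a$ is the scalar ${\rm tr}\,H_aB$. Thus (III.5) replaces $y(B)F$, inside a conditional mean, by terms which either carry a factor $\epsilon$ or have fewer letters other than $x_1,x_2$. Apply it to the first such letter of a monomial. The letters before it factor out of the conditional mean. Induction on $L$, and then on the number of these letters, gives for every polynomial $F$

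$$\mathbb E[F\,|\,x]=(\text{polynomial in }x)+O(\epsilon^L+1/\nu).\tag{III.6}$$

Next take $Z=(MJ)_a$ with $a=1,2$. Then $\Psi^\dagger Z=0$ and $\Psi^\dagger H_bZ=\delta_{ab}$. Since $J_{0a}=-\epsilon\sum_bx_bJ_{ba}$, Eq. (III.4) becomes

$$\mathbb E\,\nabla_ah=\mathbb E\Big[h\sum_{b=1}^2\big((1-3\epsilon^2)x_b+\epsilon\,\theta(H_b)\big)J_{ba}\Big].$$

So the law of $x$ has a density in $W^{1,1}$, and $x_a-s_a$ is the conditional mean of the sum on the right. That sum equals $x_a$ at order $\epsilon^0$. By (III.3) and (III.6),

$$s=q(x)+O(\epsilon^L+\epsilon/\nu),\tag{III.7}$$

where $q=(q_1,q_2)$ is a pair of polynomials with coefficients $O(\epsilon)$.

### C. Changes of variables

Let $\tilde x=\Phi(x)$ be defined by $\tilde\zeta=e^F\zeta e^{-F}$, where $F$ is a polynomial with coefficients $O(\epsilon)$. We allow it to be followed by an affine map of the pair that is within $O(\epsilon)$ of the identity. Then (III.7) also holds for $\tilde x$.

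Indeed, $\Phi'=1+O(\epsilon)$ on a norm ball containing the support, so $\Phi$ is a diffeomorphism there. The new score satisfies

$$\tilde x-\tilde s=(\Phi'^{\,T})^{-1}\big(x-s+\nabla\log\det\Phi'\big).$$

The blocks of $\Phi'-1$ are sums of maps $\delta x\mapsto X\,\delta x\,X'$ with monomials $X,X'$. The trace of such a map is $\nu^2\,{\rm tr}X\,{\rm tr}X'$, and $\nabla(\nu^2{\rm tr}X)$ is a polynomial, the cyclic gradient of $X$.

Expand the exponentials, the inverse and the logarithm, and express $x$ through $\tilde x$ by iteration. The terms of order $n$ are bounded by $(C\epsilon)^n$, so truncation costs $O(\epsilon^L)$. Every trace carries a factor $\epsilon$, so replacing traces by constants costs $O(\epsilon/\nu)$. This proves the claim.

### D. Identification of the polynomial

We drop the tildes, so that $\phi$ now denotes the free law of the transformed pair, with $\Phi$ truncated at order $\epsilon^L$. Let $\sigma$ be the law of two free standard semicircular variables. Let $t=O(\epsilon)$ be the array of the cumulants of $\phi$ minus those of $\sigma$, up to order $L+1$. In our applications the higher cumulants are $O(\epsilon^L)$.

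For a word $u=b_1\cdots b_n$ and a monomial $p$, put $\partial_up=\sum p_0\otimes\cdots\otimes p_n$, summed over all factorizations $p=p_0x_{b_1}p_1\cdots x_{b_n}p_n$. The free Wick polynomials start from $1$ for the empty word and obey

$$:\!x_u\!:\,x_a=\ :\!x_{ua}\!:+\,\mathbf 1_{u=u'a}:\!x_{u'}\!:,\tag{III.8}$$

with the mirror rule for left multiplication. They are orthonormal under $\sigma$, and the free Wick formula reads

$$\sigma(:\!x_{\bar u}\!:p)=\sigma^{\otimes}(\partial_up).\tag{III.9}$$

Integration by parts gives $\mathbb E\,({\rm tr}\otimes{\rm tr})(\partial_ap)=\mathbb E\,{\rm tr}\,(x_a-s_a)p$. The moment–cumulant formula, sorted by the block of the first letter, gives

$$\phi(x_ap)-(\phi\otimes\phi)(\partial_ap)=\sum_ut_{au}\,\phi^{\otimes}(\partial_up).$$

By (III.3) and (III.7), the left side is $\phi(q_ap)+O(\epsilon^L)+o(1/\nu)$. Now $\phi=\sigma+O(\epsilon)$, and $\sigma$ is non-degenerate on polynomials of bounded degree. Using (III.9), we conclude that

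$$s=q[t]+O(\epsilon|t|+\epsilon^L)+o(1/\nu),\qquad q_a[t]=\sum_ut_{au}:\!x_{\bar u}\!:.\tag{III.10}$$

## IV. DISTRIBUTION OF THE EIGENVALUES – A CENTRAL LIMIT THEOREM UP TO SIMILARITY

We first remove the non-symmetric part of the cumulants without moving the eigenvalues. We then show that the eigenvalues detect whatever remains.

### A. Normal form

Write $\langle x_w\rangle$ for a monomial up to rotation, and encode an array as $\hat t=\sum_wt_{\bar w}\langle x_w\rangle/|w|$. Its *symbol* is the real polynomial obtained by substituting commuting variables $\xi_1,\xi_2$. The symbol vanishes exactly when the symmetrization of $t$ does.

By (III.9), the cumulant $\kappa(:\!x_{\bar u}\!:,x_{b_1},\dots,x_{b_n})$ under $\sigma$ is $1$ if $u=b_1\cdots b_n$ and $0$ otherwise. A variation $\dot x_a=\sum_ug_{a,u}:\!x_u\!:$ of the semicircular pair therefore changes $\hat t$, to first order, by

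$$\sum_{a,u}g_{a,u}\langle x_ax_u\rangle.\tag{IV.1}$$

For Hermitian $F$, the variation $\dot\zeta=[F,\zeta]$ means

$$\dot x_1=i\frac{c_2}{c_1}[F,x_2],\qquad \dot x_2=-i\frac{c_1}{c_2}[F,x_1].\tag{IV.2}$$

Call the resulting array $\mathcal L(F)$. If $F=\ :\!G\!:$ with $G$ homogeneous of degree $n$, then $\mathcal L(F)$ has orders $n+2$ and $n$. Its top part is

$$-\frac{i}{c_1c_2}\,\langle G\,[x_1,x_2]\rangle.\tag{IV.3}$$

Adjacent transpositions connect all orderings of a word. Hence every array of order $n+2$ with zero symbol has the form (IV.3), and averaging with the adjoint makes $G$ Hermitian. Fix a linear rule for choosing $G$. Working down from the top order, we can make any array symmetric by adding some $\mathcal L(F)$.

Now take $F=\sum_{j=1}^{L-1}\epsilon^jF_j(x)$, where $F_j$ has degrees $j,j-2,\dots$. Expand the cumulant array of the transformed pair as $\sum_j\epsilon^jt_j$. Since $\phi=\sigma+O(\epsilon)$,

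$$t_j=\kappa^{(j+2)}+\mathcal L(F_j)+R_j,\tag{IV.4}$$

where $R_j$ depends only on $\kappa^{(3)},\dots,\kappa^{(j+1)}$ and $F_1,\dots,F_{j-1}$.

The array $t_j$ has only the orders $j+2,j,j-2,\dots$. To check this, put $X=\epsilon x$, whose cumulants of order $n$ carry the factor $\epsilon^{2(n-1)}$. The transformed variable $\epsilon\tilde x$ is a power series in $X$ and $\epsilon^2$. A cumulant of $n$ products is a sum over partitions connecting all the products [11, Theorem 11.12]. The block sizes $n_i$ of such a partition satisfy $\sum(n_i-1)\ge n-1$. So the cumulants of $\tilde x$ of order $n$ are $\epsilon^{n-2}$ times series in $\epsilon^2$, as claimed.

We choose $F_1,F_2,\dots$ in turn so that each $t_j$ is symmetric. This defines the arrays in (II.2). They are polynomials in the cumulants of $T$, with coefficients smooth in $\tau$.

### B. A test on the eigenvalues

Call a non-zero array *visible* if its highest non-zero order has non-zero symbol. Every non-zero symmetric array is visible.

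Let $\zeta=\omega_0+\omega_1x_1+\omega_2x_2$, where the $\omega_j$ converge and $\omega_1,\omega_2$ remain independent over $\mathbb R$ in the limit. Suppose the $x_a$ have bounded norm under $\mu$, and

$$s=\eta\,\big(q[t^*]+o(1)\big),\qquad 0<\eta\to0,\tag{IV.5}$$

with $t^*$ fixed and visible. Let $d$ be the distance between the eigenvalue laws of $\zeta$ under $\mu$ and $\gamma$. We claim that for every fixed $R\ge1$,

$$\nu\eta\,\big(1-C/R^2-d-o(1)\big)\le CR\,d.\tag{IV.6}$$

Thus $d$ stays away from $0$ if $\nu\eta$ does, and $d\to1$ if $\nu\eta\to\infty$.

*Schur coordinates.* Write $\zeta=Q({\rm diag}\,\lambda+Y)Q^\dagger$, with the eigenvalues in uniformly random order and $Y$ strictly upper triangular. Put $\lambda_i=\omega_0+\omega_1\xi_{i1}+\omega_2\xi_{i2}$ with $\xi_i\in\mathbb R^2$. Then

$$Q^\dagger x_aQ={\rm diag}(\xi_{ia})+\beta_aY+\bar\beta_aY^\dagger$$

with bounded constants $\beta_a$. Under $\gamma$, the matrix $Y$ is independent of $\xi$ and has independent complex Gaussian entries of variance of order $1/\nu$. The density of $\xi$ is proportional to $\prod_{i<j}|\lambda_i-\lambda_j|^2e^{-\nu\sum|\xi_i|^2/2}$.

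Under $\gamma$, the empirical measure of $\xi$ leaves any fixed neighbourhood of the uniform law $\varrho$ on an ellipse with probability at most $e^{-c\nu^2}$ [12]. Replacing the $\omega_j$ by their limits changes the density only by a factor $e^{o(\nu^2)}$, so their variation is harmless.

By (III.2), ${\rm KL}(\mu\|\gamma)=o(\nu^2)$. Hence the empirical measure also tends to $\varrho$ under $\mu$. We apply Talagrand's Gaussian inequality $W_2^2\le2\,{\rm KL}$ [13] conditionally on $\xi$. It couples $Y$, under $\mu$, to a matrix $Y'$ with the above Gaussian law, independent of $\xi$, such that $\|Y-Y'\|_2\to0$.

*The statistic.* Let $k$ be the top order of $t^*$ and $p(\xi)$ the symbol in that order. By linear independence there is a $v\in C_c^\infty(\mathbb R^2,\mathbb R^2)$ with

$$\int v\cdot\nabla p\,d\varrho=1,\qquad \int v_a\,m\,d\varrho=0\quad\text{for all polynomials }m\text{ of degree}\le k-2.\tag{IV.7}$$

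Let $\mathcal D=\nu^{-1}\sum_iv(\xi_i)\cdot\nabla_{\xi_i}$, at fixed $Q$ and $Y$, and put $\tilde v=\omega_1v_1+\omega_2v_2$. Integration by parts gives $\mathbb E_\gamma[\mathcal Dh+\mathcal Wh]=0$, where

$$\mathcal W=\frac1\nu\sum_i{\rm div}\,v(\xi_i)-\sum_iv(\xi_i)\cdot\xi_i+\frac2\nu\sum_{i<j}{\rm Re}\,\frac{\tilde v(\xi_i)-\tilde v(\xi_j)}{\lambda_i-\lambda_j}.$$

Applying $\nu\mathcal D$ to a quotient in the last sum gives the corresponding quotient for $v\cdot\nabla\tilde v$, minus the square of the original one. Both are bounded. So $|\mathcal{DW}|\le C$, and $\mathbb E_\gamma\mathcal W^2=-\mathbb E_\gamma\mathcal{DW}\le C$.

Take $h=h_0(\mathcal W/R)$, where $0\le h_0\le1$ is smooth, equals $1$ on $[-1,1]$ and vanishes outside $[-2,2]$. Then $\mathbb E_\mu h\ge1-C/R^2-d$. The function $\mathcal Dh+\mathcal Wh$ depends only on the spectrum, is bounded by $CR$, and has mean zero under $\gamma$. Applying the integration by parts to $h\,d\mu/d\gamma$ gives

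$$\Big|\mathbb E_\mu\Big[h\sum_{i,a}v_a(\xi_i)(Q^\dagger s_aQ)_{ii}\Big]\Big|=\big|\mathbb E_\mu[\mathcal Dh+\mathcal Wh]\big|\le CR\,d.\tag{IV.8}$$

*Evaluation.* Insert (IV.5) and replace $Y$ by $Y'$. Both steps cost $o(\nu\eta)$, because $\xi$ and $Y$ are bounded and $\|Y'\|_{\rm op}$ has bounded moments.

Now expand $\nu^{-1}\sum_{i,a}v_a(\xi_i)\,q_a[t^*]_{ii}$. The terms of degree $k-1$ without $Y'$ sum to $\nu^{-1}\sum_i(v\cdot\nabla p)(\xi_i)$, which tends to $1$. Every other term has degree at most $k-2$ in $\xi$.

Average those terms over $Y'$. A contributing closed walk with $2n$ factors from $Y',Y'^\dagger$ has weight $O(\nu^{-n})$ and visits at most $n+1$ indices. Since $h$ is symmetric, we may also average over the order of the eigenvalues. Up to $O(1/\nu)$, each term then becomes a bounded combination of products of empirical means. One factor in each product is $\nu^{-1}\sum_iv_a(\xi_i)m(\xi_i)$ with $\deg m\le k-2$, and it tends to $0$ by (IV.7).

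The left side of (IV.8) is therefore $\nu\eta\,(\mathbb E_\mu h+o(1))$. This proves (IV.6).

### C. Proof of Result 1

We pass freely to subsequences, so we may assume that $\tau$ converges. Suppose that the $x_a$ have bounded norm and

$$s=q[\Theta]+o(|\Theta|+1/\nu),\tag{IV.9}$$

where $\Theta\to0$ has only orders at least three. Then the following hold.

(a) If $\nu|\Theta|\to0$, then $d_{\rm TV}(\mu,\gamma)\to0$.

(b) If all limit points of $\Theta/|\Theta|$ are visible, then $d_{\rm spec}$ stays away from $0$ when $\nu|\Theta|$ does, and $d_{\rm spec}\to1$ when $\nu|\Theta|\to\infty$.

Statement (a) is (III.2). For (b), any reference ensemble is obtained by declaring $x'=Dx+b$ to have law $\gamma$, with $D$ a positive definite real $2\times2$ matrix and $b\in\mathbb R^2$. If $(D,b)$ stays away from $(1,0)$, the reference has a different ellipse. The mean and covariance of the empirical eigenvalue distribution then separate the laws with probability tending to one.

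If $(D,b)\to(1,0)$, the score of $x'$ is

$$s'=(1-D^{-2})x'+D^{-2}b+D^{-1}s.\tag{IV.10}$$

Thus (IV.9) persists with an array of orders one and two added to $\Theta$. This does not decrease $|\Theta|$, and the normalized limit points remain visible. Eq. (IV.6) now gives (b).

For the spectral case of Result 1, apply the similarity of Section IV A, followed by the affine map that normalizes the first two cumulants. Neither changes $d_{\rm spec}$, since the affine map is only a change of coordinates for $\tilde\zeta$. The new cumulant array is $\Theta_{\rm spec}+O(\epsilon|\Theta_{\rm spec}|+\epsilon^L)$. So (III.10) gives (IV.9) with the symmetric array $\Theta_{\rm spec}$, and (a) and (b) give (II.3). When $d_{\rm spec}\to0$, statement (a) shows that the transformed matrix is asymptotically Gaussian. The converse holds because similarities preserve eigenvalues.

In the matrix case, (III.10) and (a) give the upper bound. For the lower bound we may again assume $(D,b)\to(1,0)$. The moment–cumulant map is bi-Lipschitz on bounded sets. By (III.3), some ${\rm Tr}\,x'_w$ therefore has a mean that differs from its Gaussian mean by at least $c\nu|\Theta_{\rm mat}|-o(1)$. Its variance is bounded under both laws. The Cauchy–Schwarz and Chebyshev inequalities give the two lower bounds in (II.3). ∎

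## V. ANALYSIS OF THE TWO REALIZATIONS

### A. Proof of Result 2

For regular $T$, each $\kappa^{(j+2)}$ and each $t_j$ converges with error $O(1/N)$. Let $k-2$ be the first $j$ for which the limit of $\kappa^{(j+2)}$ is non-zero. Let $k'-2$ be the first $j$ for which the limit of $t_j^{\ge3}$ is non-zero.

Since $\nu\epsilon^{k-2}=(\nu/N^{1-2/k})^{k/2}$, Result 1 shows that $k$ and $k'$ are the threshold indices. Here we take $L=k-1$ or $L=k'-1$, and large $L$ for an infinite index. Eq. (IV.4) gives $k'\ge k$, with equality whenever $\kappa^{(k)}$ has non-zero symbol. This covers $k=3$.

If $k=5$ and the symbol vanishes, then $\hat\kappa^{(5)}$ is a real combination of $\langle x_{11212}-x_{11122}\rangle$ and $\langle x_{12122}-x_{11222}\rangle$. We may choose the linear rule of Section IV A so that it is removed by

$$F_3=ia_1:\!(x_{112}-x_{211})\!:+\ ia_2:\!(x_{122}-x_{221})\!:,\qquad (a_1,a_2)\ne0.$$

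By (III.8), (IV.1) and (IV.2), this leaves a part of order three with symbol

$$-2(a_1\xi_1+a_2\xi_2)\Big(\frac{c_2}{c_1}\xi_1^2+\frac{c_1}{c_2}\xi_2^2\Big)\ne0.$$

Hence $k'=5$. It remains to construct the examples.

*An invariant.* Let $\tau=0$, and write cyclic words in the letters $\zeta,\zeta^\dagger$. Suppose $w$ has $m$ letters $\zeta$, $n$ letters $\zeta^\dagger$, and $r$ cyclic occurrences of $\zeta\zeta^\dagger$. Define

$$f\langle w\rangle=\lambda^{m-r}\,\bar\lambda^{\,n-r}\,(|\lambda|^2-1)^r,\tag{V.1}$$

and extend $f$ linearly to arrays through $\hat t$. We claim that $f\circ\mathcal L=0$.

For a Wick word $u$ in $F$, the variation (IV.1) is

$$\langle u\zeta\zeta^\dagger\rangle-\langle u\zeta^\dagger\zeta\rangle+\big(\mathbf 1_{u\text{ ends in }\zeta^\dagger}-\mathbf 1_{u\text{ starts with }\zeta^\dagger}\big)\langle u\rangle$$

times its coefficient, plus the adjoint. If $u$ starts and ends with the same letter, the first two words have equal $r$ and the last term is absent. If $u$ starts with $\zeta$ and ends in $\zeta^\dagger$, then $f$ gives $\big((|\lambda|^2-1)-|\lambda|^2+1\big)f\langle u\rangle=0$. The remaining case has the opposite signs. This proves the claim.

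Eq. (IV.4) now gives

$$f(t_j)=f(\kappa^{(j+2)})+f(R_j).\tag{V.2}$$

The leading term of $f$ is the symbol, so for a symmetric array the degree of $f(t)$ is the top order of $t$. In particular, $t_j^{\ge3}=0$ exactly when $\deg f(t_j)\le2$.

*Choice of cumulants.* Call $\langle\zeta^n\rangle$ and $\langle\zeta^{\dagger n}\rangle$ *pure* words. Set the cumulants of orders $3,\dots,k-1$ to zero. If $k'=k$, take $\hat\kappa^{(k)}=\langle\zeta^k+\zeta^{\dagger k}\rangle$. If $k'>k$, take

$$\begin{aligned}\hat\kappa^{(4)}&=\langle\zeta\zeta^\dagger\zeta\zeta^\dagger-\zeta^2\zeta^{\dagger2}\rangle&&\text{for }k=4,\\ \hat\kappa^{(k)}&=\langle\zeta^{k-4}\zeta^\dagger\zeta\zeta^{\dagger2}-\zeta^{k-4}\zeta^{\dagger2}\zeta\zeta^\dagger\rangle+\text{adjoint}&&\text{for }k\ge6.\end{aligned}\tag{V.3}$$

These arrays are non-zero, and their images under $f$ are $1-|\lambda|^2$ and $0$. So $t_{k-2}^{\ge3}=0$.

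We continue inductively, without using pure words. The coefficients of pure words are determined by the moments $\phi(\zeta^n)$, which a similarity preserves. Hence $R_j$ contains no pure words. It follows that $f(R_j)$ vanishes on $|\lambda|=1$. It is a real polynomial with degrees $j+2,j,\dots$.

Every such polynomial is the image of non-pure words of length exactly $j+2$. Indeed, let $m+n=j+2$ and $m\ge n\ge1$. As $r$ runs from $1$ to $n$, the images (V.1) span $\lambda^{m-n}$ times all polynomials in $|\lambda|^2$ of degree at most $n$ that vanish at $1$. The case $m<n$ follows by conjugation.

We can therefore choose $\kappa^{(j+2)}$ so that (V.2) vanishes. At the last step, $j=k'-2$, we also add $\langle\zeta^{k'}+\zeta^{\dagger k'}\rangle$. This gives the indices $(k,k')$.

*Realization by matrices.* Replacing each $\kappa^{(n)}$ by $\vartheta^{n-2}\kappa^{(n)}$ amounts to replacing $\epsilon$ by $\vartheta\epsilon$ and preserves both indices. For small $\vartheta$, the prescribed moments up to order $k'$ are arbitrarily close to those of $\sigma$.

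As in the truncated tracial moment problem [14], consider the convex hull of the moment arrays of Hermitian matrix pairs of all sizes. The array of $\sigma$ is an interior point. Otherwise there is a Hermitian polynomial $p$, non-constant modulo commutators, with ${\rm tr}\,p\ge\sigma(p)$ on all matrix pairs. Let $G$ be its cyclic gradient. Evaluation on polynomials of large GUE matrices gives $\sigma(p(x+\eta G))\ge\sigma(p)$ for all real $\eta$. The derivative at $\eta=0$ gives $\sum_a\sigma(G_a^2)=0$, so $G=0$. By Euler's identity $p$ is then constant modulo commutators, a contradiction.

The prescribed moments are thus a finite convex combination of matrix moments. Take direct sums with the corresponding multiplicities, pad with $O(1)$ zeros, and restore (II.1) by an affine correction of size $O(1/N)$. The resulting $T$ is regular and has the indices $(k,k')$. ∎

In example (II.4) all odd cumulants vanish, so $t_1=t_3=0$. The only non-zero fourth cumulants, up to rotation, are $\kappa(T,T^\dagger,T,T^\dagger)=2$ and $\kappa(T,T,T^\dagger,T^\dagger)=-1$. These give the first line of (V.3). Hence $k=4$ and $k'\ge6$.

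### B. Proof of Result 3

Put $W=V^\dagger U$. Then $USV^\dagger=UTU^\dagger$ with $T=SW$. The matrix $U$ is Haar distributed and independent of $W$, which has the Gross–Witten–Wadia weight $e^{gN\,{\rm Re\,Tr}\,W}$. By [15], ${\rm tr}\,W^n\to u_n$ in probability, where

$$(u_1,u_2)=\begin{cases}(g/2,\ 0),&g\le1,\\ \big(1-\frac1{2g},\ (1-\frac1g)^2\big),&g\ge1.\end{cases}\tag{V.4}$$

In both phases $0<u_1<1$ and $u_2<u_1^2$.

The eigenvalues of $W$ form a determinantal process whose kernel is the projection $\mathcal P$ onto polynomials of degree less than $N$. Hence ${\rm Var}\,{\rm Tr}\,W=\|(1-\mathcal P)e^{i\varphi}\mathcal P\|_{\rm HS}^2\le1$, since this operator is a contraction of rank one.

Given its eigenvalues, $W$ is Haar rotated. By the Weingarten formula and the Poincaré inequality, each mixed moment of $S,W,W^\dagger$ differs by $O(1/N)$, in $L^2$, from the value that freeness assigns to their empirical laws. In probability, therefore,

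$${\rm tr}\,T=O(1/N),\qquad {\rm tr}\,TT^\dagger=1,\qquad {\rm tr}\,T^2=\tau_N+O(1/N),$$

where $\tau_N=(\mathbb E\,{\rm tr}\,W)^2\to u_1^2$. This ellipticity is non-analytic at $g=1$, so it differs from the analytic expression in Section IV B of [3].

Put $m_n={\rm tr}\,S^n$, and pass to a subsequence on which $m_4$ converges. Freeness gives $\kappa^{(3)}=m_3(\kappa_*^{(3)}+o(1))+O(1/N)$ and $\kappa^{(4)}=\kappa_*^{(4)}+o(1)$, with deterministic arrays satisfying

$$\begin{aligned}\kappa_*(T,T,T)&=u_1^3,\\ \kappa_*(T,T,T,T^\dagger)&=(m_4-2)u_1^2,\\ \kappa_*(T,T,T,T)&=(m_4-2)u_1^4+2u_1^2(u_2-u_1^2).\end{aligned}\tag{V.5}$$

For instance, the limit of ${\rm tr}(SW)^4$ is $(m_4-2)u_1^4+2u_1^2u_2$, and the cumulant is obtained by subtracting $2u_1^4$.

The last two entries of (V.5) are unchanged by symmetrization. They cannot both vanish, because $u_2<u_1^2$. So $\kappa_*^{(4)}$ has non-zero symbol for every $S$.

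Set $\Theta=\epsilon m_3\kappa_*^{(3)}+\epsilon^2\kappa_*^{(4)}$. All limit points of $\Theta/|\Theta|$ are visible, and $\nu|\Theta|$ is comparable to (II.5).

Restrict $W$ to an event of probability $1-o(1)$ on which the $o(1)$ errors are uniform and the $O(1/N)$ errors are at most $\epsilon^{-1/2}/N$. Define $x$ using the deterministic value $\tau_N$. For each such $W$, it differs from the exactly normalized pair by an affine map of size $O(\sqrt\epsilon/\nu)$. Eqs. (III.10) with $L=3$ and (IV.10) then give (IV.9), uniformly in $W$.

The score of the mixture over $W$ is the conditional mean of these scores given $x$. By Jensen's inequality it also satisfies (IV.9). Statements (a) and (b) of Section IV C, together with $d_{\rm spec}\le d_{\rm mat}$, finish the proof. ∎

## VI. BOUNDS AND GENERALIZATIONS

The uncorrelated model of [3] has $T=c_1S_R+ic_2\tilde US_I\tilde U^\dagger$, with $\tilde U$ Haar distributed. Assume that $S_R,S_I$ are bounded and traceless with unit second moment, and that $0\le\tau\le\tau_0<1$. The mixed cumulants are $O(1/N)$ in probability.

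For $\nu\le N^{1-\delta}$, the mixture argument of Section V B gives (IV.9), with $\Theta$ containing only the separate cumulants of $S_R$ and $S_I$. This array is symmetric, so the matrix and its spectrum fail together. If the eigenvalues of $S_R$ and $S_I$ are normalized semicircle quantiles, each cumulant beyond the second is $O(1/N)$, and both distances tend to $0$ throughout this range. The two models of [3], which agree for fixed $\nu$, thus have different optimal ranges.

We have not treated additional symmetries, the weakly non-Hermitian limit $\tau\to1$, or higher orders in $\alpha$. Our convergence results require $\nu$ to stay a power below $N$. We do not know whether a deterministic $T$ can give Ginibre eigenvalues with $\nu$ proportional to $N$.

## VII. CONCLUSION

For a growing number of zero modes, a Ginibre spectrum does not require a Gaussian perturbation matrix. Under (II.1) and for $\nu\le N^{1-\delta}$, it requires exactly that the matrix become Gaussian after a polynomial similarity transformation. This allows the eigenvalue law to hold up to any prescribed power below $N$, even when the matrix central limit theorem ends at $\sqrt N$.

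The deformed Haar measure with bounded Hermitian $S$ and $z=gN$ admits no such improvement. The inequality $u_2<u_1^2$ leaves a fourth cumulant that the eigenvalues detect, and $\nu=o(\sqrt N)$ is the optimal range within $\nu=o(N)$.
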